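# Pricing Problems under the Nested Logit Model When the Quality Order Cuts Across the Nests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quality consistency constraint requires that a better product never be cheaper than a worse one. Under the nested logit model, optimal prices can be computed in polynomial time when the constraint ranks the products inside each nest or ranks entire nests. We ask what can be computed when it is an arbitrary partial order on the products. Prices come from a common finite set, preference weights are positive and nonincreasing in price, and the number of nests and their dissimilarity parameters $\gamma=(\gamma_1,\dots,\gamma_m)\in(0,1]^m$ are fixed. We give an explicit constant $\rho(\gamma)$ and a polynomial time algorithm that obtains a $(1-\epsilon)\rho(\gamma)$ fraction of the optimal expected revenue. Under the Small Set Expansion Hypothesis, obtaining any constant fraction above $\rho(\gamma)$ is NP-hard, even with the usual exponential preference weights. The constant is never below the smallest dissimilarity parameter. When the parameters are equal, it converges to their common value as the number of nests grows. For two nests with parameter $1/2$, it is $4/5$. If the number of nests is part of the input, then no constant fraction is attainable unless P = NP, even for a total order.

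---

Customers group products by how closely they substitute for each other, and they rank products by quality. These two structures need not agree. A retailer may find that its customers first settle on a brand, so that the brands are the nests of a nested logit model. Yet one brand's premium model may be plainly better than another brand's basic model, and plainly worse than that brand's flagship, while many other pairs cannot be compared at all. If prices are to respect the clear comparisons, then they must follow a partial order that cuts across the nests.

Davis, Topaloglu and Williamson (2017) introduce quality consistent pricing under the nested logit model. They solve the problem exactly for price ladders inside nests, price ladders between nests and several variants. In their ladders inside nests, no two products in different nests are compared. In their ladders between nests, all such products are compared. In this paper, we ask how much revenue an efficient algorithm can guarantee when an arbitrary set of comparisons is imposed.

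Neither ingredient is difficult by itself. The nested logit model is tractable without constraints, and an arbitrary partial order is tractable under the multinomial logit model, where all dissimilarity parameters equal one. One may therefore expect the dissimilarity parameters to measure the difficulty of combining the two. We show that they do so exactly, for a fixed number of nests and under a standard complexity hypothesis.

**Main Results and Contributions.** For $m$ nests with dissimilarity parameters $\gamma\in(0,1]^m$, define

$$
C(\gamma)=\sup\ \sum_{\ell=1}^m (t_\ell-t_{\ell-1})\,t_\ell^{\,\gamma_{\sigma(\ell)}-1},\qquad \rho(\gamma)=\frac1{C(\gamma)}, \tag{1}
$$

where the supremum is over permutations $\sigma$ of the nests and numbers $0=t_0<t_1\le\dots\le t_m=1$. Throughout, the products share a finite set of possible prices, and their preference weights are positive and nonincreasing in price.

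For fixed $m$ and $\gamma$, Theorem 3 gives a $(1-\epsilon)\rho(\gamma)$-approximation under any partial order, in time polynomial in the input length and $1/\epsilon$. The guarantee does not depend on the number of products, the number of prices, the price range or the order. We always have $\rho(\gamma)\ge\min_i\gamma_i$. With two nests whose parameters are $0.9$, for example, $\rho(\gamma)$ exceeds $0.96$.

Theorem 5 shows that, under the Small Set Expansion Hypothesis, every constant ratio above $\rho(\gamma)$ is NP-hard to achieve. The two theorems match for each $m\ge 2$ and each rational $\gamma$. The hard instances use only $m$ prices, and all products in a nest have the same exponential preference weight function.

The running time of the algorithm is exponential in $m$. Proposition 6 shows that a polynomial dependence on $m$ is impossible unless P = NP. When $m$ is part of the input and the nests share a fixed parameter below one, even the ratio $1/m^{1-\epsilon}$ is NP-hard to achieve on a single price ladder.

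**Related Literature.** Aggarwal et al. (2004) and Rusmevichientong et al. (2006) study price ladders under nonparametric choice models. Under the multinomial logit model, Davis et al. (2013) and Sumida et al. (2021) treat quality consistency through totally unimodular constraints. Under the nested logit model, Rayfield et al. (2015) give an approximation scheme for bounds on individual prices. The closest work is Davis et al. (2017), whose model we use. Their algorithms construct candidate price vectors for each nest separately and then combine them. This works because adjacent nests interact through at most one price, which is no longer true under a general order.

Pham and Mai (2026) give a global optimization method for constrained nested logit pricing with continuous prices and exponential weights. Under recovery and conditioning assumptions, it is an approximation scheme for a fixed number of nests. Order constraints between products with equal price sensitivities add no nonconvexity to their formulation, but other order constraints do. A guarantee that does hold for every order comes from charging one common price. The argument of Berbeglia and Joret (2020) gives it the ratio $1/\min\{q,1+\ln(\theta^q/\theta^1)\}$ when the possible prices are $\theta^1<\dots<\theta^q$. We are not aware of an earlier guarantee for general orders that is independent of the prices.

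Several of our tools are standard. The fixed point representation is from Davis et al. (2014), and the tangent inequality in Lemma 2 is the one used by Gallego and Topaloglu (2014). Guessing total preference weights on a geometric grid is common in approximation schemes; see Désir et al. (2022). Rounding all variables at one threshold goes back to Lovász (1983); see also Bertsimas et al. (1999). The new step in the algorithm is the sharp bound on the loss from this rounding.

The hardness proof uses a problem on layered graphs. For two layers, Bansal and Khot (2009) prove it hard under a variant of the Unique Games Conjecture, and Manurangsi (2018) proves a version of it hard under the Small Set Expansion Hypothesis. The version with many layers is essentially a hypothesis of Bazzi and Norouzi-Fard (2015). We know of no published derivation of it from small set expansion, so we give one in the appendix.

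**Organization.** Section 1 develops the algorithm, and Section 2 proves the matching hardness result. Section 3 covers more general constraints, continuous prices and an unbounded number of nests. Section 4 evaluates $\rho(\gamma)$, and Section 5 concludes.

## 1 An Approximation Algorithm for Arbitrary Quality Orders

In this section, we construct a polynomial number of feasible price vectors and show that one of them attains the ratio $\rho(\gamma)$, up to a factor of $1-\epsilon$.

### 1.1 Problem Formulation

The nests are indexed by $M=\{1,\dots,m\}$. The products $N=\{1,\dots,n\}$ are partitioned into nonempty nests $N_1,\dots,N_m$. Each price is chosen from $\Theta=\{\theta^1,\dots,\theta^q\}$, where $0<\theta^1<\dots<\theta^q$. At price $p_j$, product $j$ has preference weight $v_j(p_j)>0$, which is nonincreasing in $p_j$. The no purchase option has weight $v_0>0$. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and we write $\beta_i=1-\gamma_i$. All data are rational.

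Let $V_i(p)=\sum_{j\in N_i}v_j(p_j)$. A customer selects nest $i$ with probability $V_i(p)^{\gamma_i}/(v_0+\sum_{l\in M} V_l(p)^{\gamma_l})$, and then selects $j\in N_i$ with probability $v_j(p_j)/V_i(p)$. The expected revenue is

$$
\Pi(p)=\frac{\sum_{i\in M}V_i(p)^{-\beta_i}\sum_{j\in N_i}p_j\,v_j(p_j)}{v_0+\sum_{i\in M}V_i(p)^{\gamma_i}}. \tag{2}
$$

We are given a partial order $\preceq$ on $N$, where $j\preceq j'$ means that $j'$ is at least as good as $j$. The pricing problem is

$$
z^*=\max_{p\in\mathcal F}\Pi(p),\qquad \mathcal F=\{p\in\Theta^n:\ p_j\le p_{j'}\ \text{ whenever } j\preceq j'\}. \tag{3}
$$

An algorithm achieves the ratio $\rho$ if it always returns $p\in\mathcal F$ with $\Pi(p)\ge\rho z^*$.

### 1.2 Connection to a Fixed Point Representation

For a target revenue $z$, define

$$
A_i(p,z)=\sum_{j\in N_i}(p_j-z)\,v_j(p_j),\qquad F(p,z)=\sum_{i\in M}A_i(p,z)\,V_i(p)^{-\beta_i}.
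$$

Let $Q(p)=v_0/(v_0+\sum_i V_i(p)^{\gamma_i})$ be the no purchase probability. Rearranging (2) gives

$$
\Pi(p)=z+Q(p)\Big(\frac{F(p,z)}{v_0}-z\Big). \tag{4}
$$

Thus $\Pi(p)\ge z$ if and only if $F(p,z)\ge v_0z$. Our rounding argument needs the quantities $A_i(p,z)$ to be nonnegative. The next lemma shows that this can be arranged.

**Lemma 1.** *Problem (3) has an optimal solution $p^*$ with $p_j^*\ge z^*$ for all $j\in N$.*

*Proof.* Since $z^*\le\theta^q$, there is a smallest $\theta\in\Theta$ with $\theta\ge z^*$. Take an optimal $p$ and set $p_j^*=\max\{p_j,\theta\}$, so that $p^*\in\mathcal F$. The terms of $A_i(\cdot,z^*)$ that change are exactly the negative ones, and they become nonnegative. Hence $A_i(p^*,z^*)\ge\max\{0,A_i(p,z^*)\}$. Also $V_i(p^*)\le V_i(p)$. It follows that $F(p^*,z^*)\ge F(p,z^*)=v_0z^*$, so $p^*$ is optimal. □

### 1.3 Bounding the Loss along a Chain of Price Vectors

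The linear program in the next section produces a probability distribution on a chain of price vectors $p^1\le\dots\le p^L$. It controls only the averages of $A_i$ and $V_i$ over the chain. The next lemma compares the value of $F$ at these averages with its best value on the chain.

**Lemma 2.** *For each $i\in M$, let $A_{i1},\dots,A_{iL}\ge0$ and $V_{i1}\ge\dots\ge V_{iL}>0$. Let $(\Delta_1,\dots,\Delta_L)$ be a probability vector, and set $\bar A_i=\sum_\ell\Delta_\ell A_{i\ell}$ and $\bar V_i=\sum_\ell\Delta_\ell V_{i\ell}$. Then*

$$
\sum_{i\in M}\bar A_i\,\bar V_i^{-\beta_i}\ \le\ C(\gamma)\,\max_{\ell}\sum_{i\in M}A_{i\ell}\,V_{i\ell}^{-\beta_i}. \tag{5}
$$

*Proof.* By scaling $A$, it suffices to show that the left side is at most $C(\gamma)$ whenever

$$
\sum_{i\in M}A_{i\ell}V_{i\ell}^{-\beta_i}\le1\qquad\text{for all }\ell. \tag{6}
$$

We use induction on $L$. An index with $\Delta_\ell=0$ can be deleted, so assume that all $\Delta_\ell$ are positive.

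For fixed $V$ and $\Delta$, the left side of (5) is linear in $A$ with positive coefficients, and (6) defines a separate simplex for each $\ell$. We may therefore assume that each $\ell$ has an *owner* $\sigma(\ell)\in M$, with $A_{i\ell}=V_{i\ell}^{\beta_i}$ for $i=\sigma(\ell)$ and $A_{i\ell}=0$ otherwise.

First, suppose that the owners are distinct, which is always the case when $L=1$. Let $t_\ell=\Delta_1+\dots+\Delta_\ell$. Since $V_{i\ell}$ is nonincreasing in $\ell$, we have $\bar V_i\ge t_\ell V_{i\ell}$. The left side of (5) is then

$$
\sum_{\ell=1}^L\Delta_\ell\Big(\frac{V_{\sigma(\ell)\ell}}{\bar V_{\sigma(\ell)}}\Big)^{\beta_{\sigma(\ell)}}\le\sum_{\ell=1}^L(t_\ell-t_{\ell-1})\,t_\ell^{-\beta_{\sigma(\ell)}}\le C(\gamma).
$$

For the last inequality, extend $\sigma$ to a permutation of $M$ and put $t_\ell=1$ for $\ell>L$.

Second, suppose that the set $I$ of owners has at most $L-1$ elements. Let $\lambda_i=\beta_i\bar A_i/\bar V_i$ and fix $i_0\in I$. The homogeneous system

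$$
\sum_\ell d_\ell=0,\qquad \sum_\ell d_\ell\,(A_{i\ell}-\lambda_iV_{i\ell})=0\quad\text{for } i\in I\setminus\{i_0\}
$$

has at most $L-1$ equations, so it has a solution $d\ne0$. Replacing $d$ by $-d$ if necessary, we also have $\sum_\ell d_\ell(A_{i_0\ell}-\lambda_{i_0}V_{i_0\ell})\ge0$. Move $\Delta$ in the direction $d$ until a coordinate vanishes, and let $\bar A_i'$ and $\bar V_i'$ be the new averages. For $i\in I$,

$$
\bar A_i'\ \ge\ \bar A_i+\lambda_i(\bar V_i'-\bar V_i)=\bar A_i\Big[1+\beta_i\Big(\frac{\bar V_i'}{\bar V_i}-1\Big)\Big]\ \ge\ \bar A_i\Big(\frac{\bar V_i'}{\bar V_i}\Big)^{\beta_i},
$$

where the last step uses the concavity of $x^{\beta_i}$. Nests outside $I$ contribute zero before and after the move. Hence the left side of (5) has not decreased, while (6) still holds. We delete the vanished coordinate and apply the induction hypothesis. □

### 1.4 Constructing Candidate Price Vectors

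Fix a rational $\epsilon\in(0,1)$, a target $z\le\theta^q$ and a guess $b_i\ge V_i(\theta^q,\dots,\theta^q)$ for the total weight of each nest. Choose rational numbers $c_i$ with $b_i^{-\beta_i}/(1+\epsilon)\le c_i\le b_i^{-\beta_i}$. We use a variable $x_{jk}$ for the event that $p_j\le\theta^k$, and solve the linear program

$$
\begin{aligned}
\max\quad&\sum_{i\in M}c_i\sum_{j\in N_i}\sum_{k=1}^q(\theta^k-z)\,v_j(\theta^k)\,(x_{jk}-x_{j,k-1})\\
\text{s.t.}\quad&\sum_{j\in N_i}\sum_{k=1}^q v_j(\theta^k)\,(x_{jk}-x_{j,k-1})\le b_i&&\forall\, i\in M,\\
&0=x_{j0}\le x_{j1}\le\dots\le x_{jq}=1&&\forall\, j\in N,\\
&x_{jk}\ge x_{j'k}&&\forall\, j\preceq j',\ \forall\, k,\\
&x_{jk}=0&&\forall\, j\in N,\ \forall\, k\text{ with }\theta^k<z.
\end{aligned}\tag{7}
$$

The program is feasible, because every product can be priced at $\theta^q$. Given an optimal $x$ and a threshold $\tau\in(0,1]$, define

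$$
p_j(\tau)=\min\{\theta^k:\ x_{jk}\ge\tau\}.
$$

The third set of constraints gives $p(\tau)\in\mathcal F$, and the fourth gives $p_j(\tau)\ge z$. Each $p_j(\tau)$ is nondecreasing in $\tau$, so there are at most $nq$ distinct vectors $p(\tau)$. These are the *candidates* for $(z,b)$.

In the next theorem, $\bar Q=Q(\theta^q,\dots,\theta^q)$ is the largest possible no purchase probability.

**Theorem 3.** *Fix $m$ and a rational $\gamma\in(0,1]^m$. For every $\epsilon\in(0,1)$, we can find in time polynomial in the input length and $1/\epsilon$ a vector $p\in\mathcal F$ with*

$$
\Pi(p)\ \ge\ (1-\epsilon)\big[1-(1-\rho(\gamma))\,\bar Q\big]z^*\ \ge\ (1-\epsilon)\,\rho(\gamma)\,z^*.
$$

*Proof.* Let $w=\min\{1,v_1(\theta^q)\}$. Pricing every product at $\theta^q$ shows that $\theta^qw/(v_0+w)\le z^*\le\theta^q$. We let $z$ range over a geometric grid with ratio $1+\epsilon$ that descends from $\theta^q$ and covers this interval. We let $b_i$ range over such a grid that ascends from $V_i(\theta^q,\dots,\theta^q)$ until it reaches or passes $V_i(\theta^1,\dots,\theta^1)$. If the input length is $B$, then there are $O((B/\epsilon)^{m+1})$ pairs $(z,b)$. We solve (7) for each pair and collect the candidates.

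Let $p^*$ be as in Lemma 1. Some pair satisfies

$$
z\le z^*\le(1+\epsilon)z,\qquad V_i(p^*)\le b_i\le(1+\epsilon)V_i(p^*)\quad\text{for all } i\in M.
$$

For this pair, the zero-one encoding of $p^*$ is feasible in (7), and $A_i(p^*,z)\ge0$ for all $i$. The optimal value of (7) is therefore at least

$$
\sum_{i\in M}c_iA_i(p^*,z)\ \ge\ \frac{F(p^*,z)}{(1+\epsilon)^2}\ \ge\ \frac{v_0z}{(1+\epsilon)^2}.
$$

Let $p^1\le\dots\le p^L$ be the candidates for this pair, and let $\Delta_\ell$ be the length of the interval of thresholds that produce $p^\ell$. Lemma 2 applies with $A_{i\ell}=A_i(p^\ell,z)$ and $V_{i\ell}=V_i(p^\ell)$.

For a uniformly distributed $\tau$, we have $p_j(\tau)=\theta^k$ with probability $x_{jk}-x_{j,k-1}$. So the optimal value of (7) equals $\sum_ic_i\bar A_i$, and the first set of constraints says that $\bar V_i\le b_i$. In particular, $c_i\le\bar V_i^{-\beta_i}$. By Lemma 2, some candidate $p$ satisfies $F(p,z)\ge\rho(\gamma)v_0z/(1+\epsilon)^2$. By (4),

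$$
\Pi(p)\ \ge\ z\Big[1-Q(p)+\frac{\rho(\gamma)\,Q(p)}{(1+\epsilon)^2}\Big]\ \ge\ \frac{1-(1-\rho(\gamma))\,\bar Q}{(1+\epsilon)^3}\,z^*.
$$

Here we use $Q(p)\le\bar Q$ and $\rho(\gamma)\le1$, the latter by taking $t_1=1$ in (1). Finally, we compute a lower estimate of $\Pi$ that is accurate to a factor of $1+\epsilon$ for every candidate, and return the candidate with the best estimate. The total loss from the approximations is a factor of $(1+\epsilon)^4$, so running the algorithm with $\epsilon/4$ proves the theorem. □

## 2 A Matching Hardness Result

In this section, we show that $\rho(\gamma)$ is a property of the pricing problem and does not come from the choice of linear program.

The idea is visible with two nests and $\gamma_1=\gamma_2=1/2$. Suppose that the first nest sells only at a low price, and the second nest also sells at a much higher price. Scale the weights so that either price, if charged for all products, earns one unit. If a fraction $t$ of each nest is priced low, then the first nest earns about $\sqrt t$ and the second about $1-t$. At $t=1/4$, the total is $5/4$. We construct quality orders for which it is hard to tell whether such a split is feasible.

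### 2.1 Connection to Layered Graphs

Let $P$ be a symmetric stochastic matrix on a finite set $\Omega$, and let $\mu$ be the uniform probability measure. Inner products and norms are taken with respect to $\mu$. The *Small Set Expansion Hypothesis* of Raghavendra and Steurer (2010) asserts that for every $\eta>0$ there is $\delta\in(0,1/2]$ such that, given $P$ with $\delta|\Omega|$ an integer, it is NP-hard to distinguish the following cases.

- **Yes.** Some $S\subseteq\Omega$ with $\mu(S)=\delta$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-\eta)\delta$.
- **No.** Every $S\subseteq\Omega$ with $\mu(S)=\delta$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\eta\delta$.

A *layered graph* consists of disjoint nonempty sets $U_1,\dots,U_m$ and arcs, each going from some $U_\ell$ to $U_{\ell+1}$. The proof of the next lemma is in the appendix.

**Lemma 4.** *Assume the Small Set Expansion Hypothesis. For every $m\ge2$ and $\epsilon\in(0,1/2)$, it is NP-hard to distinguish the following cases for a layered graph.*

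- ***Yes.*** *There is a function $\chi$ from the vertices to $[0,1]$ that is nondecreasing along arcs such that, for every $\ell$ and every $t\in[0,1]$, the fraction of $U_\ell$ with $\chi\le t$ is within $\epsilon$ of $t$.*
- ***No.*** *For every $\ell<m$ and every $W\subseteq U_\ell$ with $|W|\ge\epsilon|U_\ell|$, more than a $1-\epsilon$ fraction of $U_{\ell+1}$ receives an arc from $W$.*

### 2.2 Constructing the Pricing Instances

We now turn each layer into a nest and each arc into a quality comparison.

**Theorem 5.** *Assume the Small Set Expansion Hypothesis. Fix $m\ge2$, a rational $\gamma\in(0,1]^m$ and a constant $\rho'\in(\rho(\gamma),1]$. It is NP-hard to achieve the ratio $\rho'$ for problem (3). This holds even if $q=m$, only products in different nests are comparable, and all products in nest $i$ have the same weight function $\exp(a_i-s_ip)$ with $s_i>0$.*

*Proof.* By (1), after relabeling the nests, there are $0=t_0<t_1\le\dots\le t_m=1$ with

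$$
C':=\sum_{i\in M}(t_i-t_{i-1})\,t_i^{-\beta_i}>1/\rho'.
$$

Let $K$ be a large constant integer, and take a layered graph from Lemma 4 with $\epsilon=1/K$. Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly over graphs and price vectors.

Set $N_i=U_{m+1-i}$, and let $j\preceq j'$ if there is a directed path from $j$ to $j'$. Arcs thus go from $N_{i+1}$ to $N_i$. Set $v_0=1$ and $\theta^k=K^{2k}$ for $k=1,\dots,m$. Choose a rational $w_i$ with $1\le K^{2i}w_i^{\gamma_i}\le1+1/K$, and give each $j\in N_i$ the weight

$$
v_j(p)=\frac{w_i}{|N_i|}\big(1-K^{-2i-1}\big)^{p}.
$$

These weights have the stated form and are rational on $\Theta$. Write $e_{ik}=(1-K^{-2i-1})^{\theta^k}$. Then $1-1/K\le e_{ik}\le1$ for $k\le i$, and $e_{ik}\le \exp(-K)$ for $k>i$.

For a price vector $p$, let $y_{ik}$ be the fraction of nest $i$ priced at $\theta^k$. Since $V_i(p)^{\gamma_i}\le w_i^{\gamma_i}\le2/K^2$, the denominator of (2) is $1+o(1)$. Therefore

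$$
\Pi(p)=(1+o(1))\sum_{i\in M}H_i,\qquad H_i=\frac{\sum_kK^{2(k-i)}\,e_{ik}\,y_{ik}}{\big(\sum_ke_{ik}\,y_{ik}\big)^{\beta_i}}.
$$

Consider the Yes case. Price product $j$ at $\theta^k$, where $k$ is the smallest index with $\chi(j)\le t_k$. This vector is feasible. It has $y_{ii}\ge t_i-t_{i-1}-2\epsilon$ and $\sum_{k\le i}y_{ik}\le t_i+\epsilon$, so

$$
H_i\ \ge\ \frac{(1-1/K)(t_i-t_{i-1}-2\epsilon)}{(t_i+\epsilon+\exp(-K))^{\beta_i}}.
$$

Hence $z^*\ge C'-o(1)$.

Consider the No case, and take any feasible $p$. The part of $H_i$ that comes from price $\theta^k$ is at most $K^{2(k-i)}(e_{ik}y_{ik})^{\gamma_i}$. This is at most $K^{-2}$ for $k<i$, and at most $K^{2m}\exp(-\gamma_iK)$ for $k>i$. Thus $H_i\le y_{ii}^{\gamma_i}+o(1)$.

Suppose that $y_{kk}\ge\epsilon$ for some $k$. By feasibility, more than a $1-\epsilon$ fraction of $N_{k-1}$ is priced at $\theta^k$ or higher. Since $1-\epsilon>\epsilon$, the same follows for $N_{k-2},\dots,N_1$. Hence $y_{ii}<\epsilon$ for all $i<k$. So at most one nest has $y_{ii}\ge\epsilon$, and $z^*\le1+o(1)$.

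Since $\rho'C'>1$, we can fix $K$ so that a solution with ratio $\rho'$ in the Yes case earns more, by a constant margin, than any solution in the No case. Evaluating its revenue to constant accuracy distinguishes the two cases. □

## 3 Extensions

In this section, we extend the algorithm in two directions and then show why the number of nests has to be fixed.

### 3.1 Overlaps, Price Gaps and Prices on a Continuum

Theorem 3 holds for any collection of constraints $p_j\le p_{j'}+\delta_{jj'}$ with $\delta_{jj'}\ge0$. These constraints can permit a limited overlap between quality levels, cap a price gap or tie two prices. They are preserved when each price $p_j$ is replaced by $\max\{p_j,\theta\}$, so Lemma 1 holds. In (7), we impose $x_{jk'}\ge x_{j'k}$, where $\theta^{k'}$ is the largest price not exceeding $\theta^k+\delta_{jj'}$. Every $p(\tau)$ is then feasible, and the rest of the proof is unchanged.

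Now suppose that prices lie in an interval $[\underline\theta,\bar\theta]$ with $\underline\theta>0$, subject to a partial order. Assume that the weights are positive, decreasing and differentiable, with $p\,|v_j'(p)|/v_j(p)\le\zeta$ for some $\zeta\ge1$. For $\epsilon<1/\zeta$, Proposition 10 of Davis et al. (2017) shows that rounding all prices down to a geometric grid with ratio $1+\epsilon$, augmented by the endpoints, retains at least a $(1-\zeta\epsilon)^3$ fraction of the revenue. This rounding preserves every order constraint. If the weights can be evaluated efficiently to a given relative accuracy, then Theorem 3 gives any ratio below $\rho(\gamma)$, in time that is also polynomial in $\zeta$ and $\log(\bar\theta/\underline\theta)$.

### 3.2 An Unbounded Number of Nests

The next proposition adapts the reduction from independent set that Aouad et al. (2018) use for assortment optimization under ranking preferences.

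**Proposition 6.** *Fix a rational $g\in(0,1)$ and $\epsilon\in(0,1)$. If $m$ is part of the input, then it is NP-hard to achieve the ratio $1/m^{1-\epsilon}$ for problem (3), even if $\gamma_i=g$ for all $i$ and $\preceq$ is a total order.*

*Proof.* Take a graph on $\{1,\dots,m\}$ with independence number $\alpha$. Choose an integer $K$, polynomial in $m$, such that $K^{1/g}$ is an integer and $K^{1-g}\ge3m^2$. Let $w_i=K^{-i/g}$, $v_0=m^2$ and $\theta^k=K^k$ for $k=1,\dots,m+1$. Choose a rational $\nu>0$ of polynomial length with $K^{m+1}(\nu mK)^g\le K^{g-1}$. In particular, $\nu mK\le1$.

Nest $i$ contains a *main product* of level $i$ and base weight $w_i$. For each neighbor $k<i$ of vertex $i$, it also contains a *blocker* of level $k$ and base weight $Kw_i$. A product of level $k$ is *active* if its price is at most $\theta^k$. It has its base weight when active, and $\nu$ times that weight otherwise. We order the products by level, with the main product last in each level.

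Given an independent set $I$, price the products of level $k$ at $\theta^k$ if $k\in I$ and at $\theta^{k+1}$ otherwise. This vector is feasible. For $i\in I$, only the main product of nest $i$ is active, so $V_i\le2w_i$. The nest then contributes at least $K^iw_i(2w_i)^{g-1}\ge1/2$ to the numerator of (2).

Conversely, take any feasible vector. A group of products in one nest with total weight $W$ and prices at most $\theta$ contributes at most $\theta W^g$ to the numerator. In nest $i$, the contributions are bounded as follows.

- The inactive products contribute at most $K^{m+1}(\nu mK)^g\le K^{g-1}$.
- The active blockers contribute at most $K^{i-1}(mKw_i)^g\le mK^{g-1}$.
- An active main product contributes at most $1$. If the nest has an active blocker, then it contributes at most $K^iw_i(Kw_i)^{g-1}=K^{g-1}$.

If the main product of level $k$ is active, then so are all blockers of level $k$. Hence the nests with an active main product and no active blocker form an independent set. The numerator is thus at most $\alpha+m(m+2)K^{g-1}\le2\alpha$.

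Since $V_i^g\le(mKw_i)^g\le m$, the denominator lies in $[m^2,2m^2]$. We conclude that $\alpha/4\le m^2z^*\le2\alpha$. An algorithm with the stated ratio would estimate $\alpha$ within a factor $O(m^{1-\epsilon})$. Zuckerman (2007) shows that estimating $\alpha$ within $m^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$. □

## 4 Numerical Values of the Threshold

The next proposition evaluates (1) in the cases of most interest.

**Proposition 7.** *Let $g=\min_i\gamma_i$. Then $g\le\rho(\gamma)\le1$. If $g<1$, then the following also hold.*

*(a) For $m=2$, we have $C(\gamma)=1+(1-g)\,g^{g/(1-g)}$.*

*(b) If all $\gamma_i$ equal $g$, then $C(\gamma)=C_m$, where*

$$
C_1=1,\qquad C_{m+1}=1+\frac{1-g}{g}\,(g\,C_m)^{1/(1-g)}.
$$

*Moreover, $1/C_m\to g$ as $m\to\infty$.*

*Proof.* Term $\ell$ of (1) is at most $\int_{t_{\ell-1}}^{t_\ell}t^{g-1}dt$, so $C(\gamma)\le1/g$. Taking $t_1=1$ gives $C(\gamma)\ge1$. For $m=2$, we have $C(\gamma)=\max_t\{t^g+1-t\}$, and the maximum is attained at $t=g^{1/(1-g)}$.

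For (b), fix $t_m=t$ in the problem with $m+1$ nests and divide $t_1,\dots,t_m$ by $t$. This gives $C_{m+1}=\max_{0<t\le1}\{t^gC_m+1-t\}$. The maximum is attained at $t=(gC_m)^{1/(1-g)}\le1$, which yields the recursion. With $t_\ell=\ell/m$, the sum in (1) converges to $\int_0^1t^{g-1}dt=1/g$. □

Table 1 lists values from this recursion. They are worst-case ratios, and we have not run the algorithm on test problems.

| $g$ | $m=2$ | $m=3$ | $m=4$ | $m=6$ | $m\to\infty$ |
|---|---|---|---|---|---|
| 0.25 | 0.679 | 0.558 | 0.493 | 0.423 | 0.250 |
| 0.50 | 0.800 | 0.719 | 0.674 | 0.625 | 0.500 |
| 0.75 | 0.905 | 0.864 | 0.841 | 0.815 | 0.750 |
| 0.90 | 0.963 | 0.946 | 0.937 | 0.927 | 0.900 |

Table 1: The ratio $\rho(\gamma)$ for $m$ nests with common dissimilarity parameter $g$.

## 5 Conclusions

For a fixed number of nests, we gave an algorithm that prices under an arbitrary quality order with any ratio below $\rho(\gamma)$. Under the Small Set Expansion Hypothesis, any ratio above $\rho(\gamma)$ is NP-hard to achieve. Under that hypothesis, the dissimilarity parameters thus determine the approximability of the problem.

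Two questions remain. The hypothesis enters only through Lemma 4, so an unconditional proof of that lemma would establish the threshold under P ≠ NP alone. Also, Lemma 1 raises all low prices to one common price. This step can fail with product-specific price sets, product-specific costs or mandatory positive gaps between prices, and we do not know the threshold in those settings.

## Appendix: Proof of Lemma 4

As in Raghavendra and Steurer (2010) and Raghavendra et al. (2012), we work with tuples of $\Theta(1/\delta)$ vertices up to permutation. As in Bansal and Khot (2009) and Manurangsi (2018), a vertex of the new graph represents all outcomes of a set of optional changes to a tuple. We arrange these changes in a sequence, so that longer sequences contain shorter ones. This gives any number of layers.

We may assume that $\delta|\Omega|\ge2$, since smaller instances have constant size. We may also assume that all entries of $P$ are multiples of $1/d$ for a polynomially bounded integer $d$. To arrange this, take $d=\lceil|\Omega|/\eta\rceil$, round the off-diagonal entries down and add the remainders to the diagonal. This raises $\langle\mathbf 1_S,P\mathbf 1_S\rangle$ by between $0$ and $\eta\mu(S)$, so it only replaces $\eta$ by $2\eta$. Each vertex now has a list of $d$ neighbors, with repetitions.

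We need two intermediate lemmas about the No case.

**Lemma 8.** *In the No case, if $h:\Omega\to[-1,1]$ is supported on a set of measure at most $s$, then $\|Ph\|_2^2\le\eta\delta(1+3s/\delta)^2$.*

*Proof.* If $B$ and $B'$ each have at most $\lfloor\delta|\Omega|/2\rfloor$ elements, then their union lies in a set of measure $\delta$, so $\langle\mathbf 1_B,P\mathbf 1_{B'}\rangle\le\eta\delta$. Since $\lfloor\delta|\Omega|/2\rfloor\ge\delta|\Omega|/3$, any set $B$ splits into at most $1+3\mu(B)/\delta$ such pieces. Summing over the pieces and integrating over level sets gives

$$
\langle f',Pf\rangle\le\eta\delta\,(1+3\,\mathbb Ef'/\delta)(1+3\,\mathbb Ef/\delta)
$$

for all $f,f':\Omega\to[0,1]$. Take $f=|h|$ and $f'=P|h|$, both of which have mean at most $s$. □

Taking $h\equiv1$ shows that No instances exist only if $\delta\le16\eta$, so we assume this inequality.

A function $f:\Omega^r\to[0,1]$ is *symmetric* if it is invariant under permutations of the coordinates. For such $f$, let $I(f)=\mathbb E|f(X)-f(X')|$, where $X$ is uniform and $X'$ is obtained by resampling one coordinate uniformly. The operator $P^{\otimes r}$ moves all coordinates independently according to $P$. The next lemma shows that it makes $f$ nearly constant when $I(f)=O(1/r)$.

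**Lemma 9.** *In the No case, suppose that $1\le r\delta\le\Lambda$ and that $f:\Omega^r\to[0,1]$ is symmetric with $I(f)\le J/r$. Then, for every $\tau\in(0,1)$,*

$$
\mathbb E\,\big|P^{\otimes r}f-\mathbb Ef\big|\ \le\ \tau J+\sqrt{2\tau J+32\Lambda\eta/\tau^6}. \tag{8}
$$

*Proof.* Let $(X_j,Y_j)$, $j=1,\dots,r$, be independent pairs, where $X_j$ is uniform and $Y_j$ has law $P(X_j,\cdot)$. Then $Y$ is uniform on $\Omega^r$. The martingale $\xi_j=\mathbb E[f(Y)\mid X_1,\dots,X_j]$ runs from $\xi_0=\mathbb Ef$ to $\xi_r=(P^{\otimes r}f)(X)$. Its increments are $\xi_j-\xi_{j-1}=(Ph_j)(X_j)$, where

$$
h_j(y)=\mathbb E[f(Y)\mid X_1,\dots,X_{j-1},\,Y_j=y]-\xi_{j-1}.
$$

The function $h_j$ depends on $X_1,\dots,X_{j-1}$ and takes values in $[-1,1]$. We bound it in two ways.

First, $h_j(Y_j)$ is a conditional expectation of $f(Y)-f(Y')$, where $Y'$ resamples coordinate $j$. Hence $\mathbb E\|h_j\|_1\le J/r$. Since $P$ is an $L^1$ contraction, the last $\lfloor\tau r\rfloor$ increments contribute at most $\tau J$ to $\mathbb E|\xi_r-\xi_0|$.

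Second, condition on $X_1,\dots,X_{j-1}$. By symmetry, for each $l\ge j$, the variable $h_j(Y_l)$ is the projection of $f(Y)$ onto the mean-zero functions of $Y_l$. These subspaces are orthogonal, so Bessel's inequality gives $\|h_j\|_2^2\le1/(r-j+1)$. For $j\le r':=r-\lfloor\tau r\rfloor$, this is at most $1/(\tau r)$. The set where $|h_j|>\tau$ then has measure at most $1/(\tau^3r)\le\delta/\tau^3$.

Split $h_j$ into its restrictions to this set and to the complement. We apply Lemma 8 to the first part. The second part has squared norm at most $\tau\|h_j\|_1$, and $P$ is an $L^2$ contraction. Thus, for $j\le r'$,

$$
\|Ph_j\|_2^2\ \le\ 32\,\eta\delta/\tau^6+2\tau\|h_j\|_1.
$$

Martingale increments are orthogonal, so $\mathbb E(\xi_{r'}-\xi_0)^2\le32\Lambda\eta/\tau^6+2\tau J$. Together with the bound on the last increments, this proves (8). □

In the rest of the appendix, we prove Lemma 4.

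**Constants.** Given $m$ and $\epsilon$, we make the following choices in order.

1. Choose $\lambda\ge1$ such that every binomial distribution with variance at least $\lambda/2$ has all point masses at most $\epsilon/2$.
2. Choose an integer $T$ with $(1-\epsilon/2)^T<\epsilon/4$. Set $D_1=0$, $D_{\ell+1}=T(1+D_\ell)$ and $D=D_m$.
3. Set $\alpha=\epsilon/(16\lambda D)$, $J=4/\alpha$ and $\Lambda=2\lambda$.
4. Choose $\tau$ and then $\eta$ so small that the right side of (8) is at most $\epsilon^2/4$, $8\lambda2^D\eta\le\epsilon/4$ and $16\eta\le\alpha$.

Let $\delta$ be given by the hypothesis. Set $r=\lceil\lambda/\delta\rceil$ and $b=\lfloor\alpha r\rfloor$. Then $\lambda\le r\delta\le2\lambda$ and $bD\le r$. Also $\alpha r\ge\alpha/(16\eta)\ge1$, so $b\ge\alpha r/2$ and $2/b\le J/r$.

**Construction.** Two kinds of instructions act on $\Omega^r$.

- A *reset* is a pair $(l,x)\in\{1,\dots,r\}\times\Omega$. It sets coordinate $l$ to $x$.
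- A *step* is a vector $c\in\{1,\dots,d\}^r$. It replaces each coordinate $l$ by its $c_l$-th neighbor.

A *round* is one step followed by $b$ resets, and a *program* is a sequence of rounds. For a tuple $X$ and a program $\omega$, let $\mathcal R(X,\omega)$ be the set of tuples obtained from $X$ by executing any subsequence of the instructions in order and then permuting the coordinates.

The layer $U_\ell$ consists of all pairs $(X,\omega)$ in which $\omega$ has $D_\ell$ rounds. There is an arc from $u\in U_\ell$ to $u'\in U_{\ell+1}$ if $\mathcal R(u)\subseteq\mathcal R(u')$. Since $r$, $b$ and $D$ are constants, the construction takes polynomial time. In a uniform element of $U_\ell$, the tuple and all instructions are independent and uniform.

**The Yes case.** Let $S$ be the promised set, and let $\Phi$ be the binomial distribution function with parameters $r$ and $\delta$. Define

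$$
\chi(u)=\max_{X'\in\mathcal R(u)}\Phi\big(|\{l:X'_l\in S\}|\big).
$$

This function is nondecreasing along arcs. Take a uniform $u=(X,\omega)\in U_\ell$, and consider two bad events.

The first is that some reset $(l,x)$ in $\omega$ has $X_l\in S$ or $x\in S$. Its probability is at most $2\delta bD\le4\alpha\lambda D=\epsilon/4$.

For the second, call each coordinate of $X$ and each value $x$ of a reset a *seed*. There are at most $2r$ seeds. The event is that, for some seed and some nonempty subset of the later steps, applying these steps to the seed in its coordinate enters or leaves $S$ on the last step. For a fixed seed and subset, the vertex before the last step is uniform and independent of that step, so the probability is at most $2\eta\delta$. The event therefore has probability at most $2r\cdot2^D\cdot2\eta\delta\le8\lambda2^D\eta\le\epsilon/4$.

If neither event occurs, then no instruction in any execution changes which coordinates lie in $S$. Thus $\chi(u)=\Phi(|\{l:X_l\in S\}|)$ with probability at least $1-\epsilon/2$. The count on the right is binomial with variance $r\delta(1-\delta)\ge\lambda/2$. Its image under $\Phi$ is therefore at most $t$ with probability between $t-\epsilon/2$ and $t$. So $\Pr\{\chi(u)\le t\}$ is within $\epsilon$ of $t$.

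**The No case.** Let $W\subseteq U_\ell$ have density at least $\epsilon$. Call a pair $(X,\omega)\in U_\ell$ *good* if $\mathcal R(X,\omega)=\mathcal R(u)$ for some $u\in W$. Let $Z$ be the set of tuples $X$ for which at least an $\epsilon/2$ fraction of the programs $\omega$ make $(X,\omega)$ good. By averaging, $Z$ has density at least $\epsilon/2$. Permuting the coordinates of $X$ and of the instructions together does not change $\mathcal R(X,\omega)$, so $\mathbf 1_Z$ is symmetric.

We first show that $T$ random rounds can usually reach $Z$. For $f:\Omega^r\to[0,1]$, define

$$
(\mathrm{Res}\,f)(X)=\mathbb E\max\{f(X),f(X')\},
$$

where $X'$ results from applying a uniform reset to $X$. Define $\mathrm{Step}\,f$ in the same way with a uniform step. Both operators preserve symmetry and do not decrease $f$ at any point. Also $\mathrm{Step}\,f\ge P^{\otimes r}f$. Set

$$
f_0=\mathbf 1_Z,\qquad f_{s+1}=\mathrm{Step}\,\mathrm{Res}^bf_s.
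$$

By backward induction, $f_s(X)$ is the best probability of ending in $Z$ for a controller who starts at $X$, sees $s$ random rounds one instruction at a time, and may execute or skip each instruction. It is therefore a lower bound on the probability that some subsequence takes $X$ into $Z$.

For symmetric $f$, the identity $\max\{a,a'\}=(a+a'+|a-a'|)/2$ gives $\mathbb E\,\mathrm{Res}\,f=\mathbb Ef+I(f)/2$. All means lie in $[0,1]$, so one of the functions $f_s,\mathrm{Res}\,f_s,\dots,\mathrm{Res}^{b-1}f_s$, say $\hat f$, has $I(\hat f)\le2/b\le J/r$. We have $\hat f\ge f_s$ and $f_{s+1}\ge P^{\otimes r}\hat f$, and $f_{s+1}=1$ on $Z$. By Lemma 9,

$$
1-\mathbb Ef_{s+1}\ \le\ \mathbb E\big[(1-\mathbf 1_Z)(1-P^{\otimes r}\hat f)\big]\ \le\ (1-\epsilon/2)(1-\mathbb Ef_s)+\epsilon^2/4.
$$

Iterating gives $1-\mathbb Ef_T\le(1-\epsilon/2)^T+\epsilon/2<3\epsilon/4$.

Now take a uniform $(X,\omega)\in U_{\ell+1}$. Split $\omega$ into its first $T$ rounds and $T$ further programs $\omega^1,\dots,\omega^T$ of $D_\ell$ rounds each. With probability greater than $1-3\epsilon/4$, a subsequence of the first $T$ rounds takes $X$ to some $X'\in Z$. Choose $X'$ using only $X$ and these rounds. The programs $\omega^s$ are independent of this choice, so with conditional probability greater than $1-\epsilon/4$, some pair $(X',\omega^s)$ is good.

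Skipping the other $T-1$ programs shows that $\mathcal R(X',\omega^s)\subseteq\mathcal R(X,\omega)$. Hence $(X,\omega)$ receives an arc from $W$ with probability greater than $1-\epsilon$, which proves Lemma 4. □
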